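# Collapse of Mutual Information Designs for Computer Experiments: Limit Shapes for the Noise-Free Squared-Exponential Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Mutual information is a standard criterion for choosing where to run an expensive simulator, valued because it keeps runs away from the boundary. We show that it can carry this tendency to the point of failure. Consider a Gaussian process with product squared-exponential correlation and no nugget, on a regular grid with $N+1$ levels for each of $p$ inputs, with $p$ fixed. Every optimal design of $M$ runs lies within $O(M^{1/(2p)}N^{-1/2})$ of the center. So does every point added by the greedy algorithm, even if the correlation lengths are re-estimated within a compact range. We also find the limiting distribution of optimal designs as $M\to\infty$. It is a $p$-dimensional semicircle law, after rescaling, when $M=o(N^p)$. When a fixed fraction of the grid is used, it is an explicit shape that is uniform only at the fraction one half. A fixed nugget, as in the MICE algorithm, prevents the collapse. For a short correlation length $\ell$ and a fine enough grid, MICE halves the integrated variance in $O(\ell^{-p})$ runs, while optimal mutual information designs need at least of order $\ell^{-2p}$.

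## 1 Introduction

An expensive simulator is commonly replaced by a Gaussian process (GP) emulator fitted to a small number of runs, and the accuracy of the emulator depends on where those runs are made. The simplest sequential rule, ALM, selects the input of largest predictive variance. It tends to spend many runs on the boundary of the design space.

Caselton and Zidek [7] proposed instead to maximize the mutual information (MI) between the outputs at the selected and the unselected points of a grid. Krause, Singh and Guestrin [14] showed that this problem is NP-hard in general, and gave conditions under which a greedy algorithm is near-optimal. See [11] for a recent survey. Beck and Guillas [3] brought the criterion to computer experiments. They found it sensitive to the arrangement of the candidate points, and added a large nugget to its denominator to obtain the MICE algorithm. They also suggested that MI behaves like ALM when the grid is dense and the nugget is very small.

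The near-optimality guarantees in [3, 14] concern the value of the criterion. They do not say where the points go, or whether the design predicts well. In this work we answer both questions for the product squared-exponential correlation on a regular grid, in any fixed dimension.

- Without a nugget, which is the natural model for a deterministic simulator, optimal and greedy MI designs shrink to the center as the grid is refined (Theorem 1).
- Large optimal designs then have an explicit limit shape, which does not depend on the correlation lengths (Theorem 2).
- For a fixed budget, the emulator learns only a Taylor polynomial at the center (Theorem 3).
- A nugget that vanishes fast enough still leaves regions unvisited, whereas a fixed nugget prevents the collapse (Theorems 4 and 5).

To our knowledge these results are new. Other pathologies of this correlation function are described in [13, 18].

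Several earlier ideas enter the proofs. The link between Gaussian kernels and polynomials underlies [2, 10, 15], and the duality between a point set and its complement appears in [5]. Proving equidistribution by perturbing a weight is the method of Berman, Boucksom and Witt Nyström [4]. We control the perturbation with a commutator bound of the kind used in [1, 6]. Some of the limit densities are familiar from other problems: Krawtchouk polynomials and random tilings when $p=1$ [9, 12], and fermions in a harmonic trap for small budgets [8].

Section 2 defines the model and the criteria. Section 3 treats MI without a nugget, Section 4 treats the nugget, and Section 5 concludes. The proofs are collected in the appendix.

## 2 Gaussian process model and design criteria

The design space $[-1,1]^p$ is discretized by $F=G^p$, where $G=\{(2i-N)/N: 0\le i\le N\}$. The simulator is modeled as a centered GP $Y$ with covariance

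$$K(x,y)=\exp\Big(-\tfrac12\sum_{j=1}^p\beta_j(x_j-y_j)^2\Big),\qquad \beta_j=\ell_j^{-2}\in[1/\beta_*,\beta_*]. \tag{1}$$

We also write $K$ for the covariance matrix on $F$, and $K_D$ for its principal submatrix on a design $D\subseteq F$. The predictive variance is $s_D^2(x)=\operatorname{Var}(Y(x)\mid Y(y),\,y\in D)$, and $\mathrm{IMSE}(D)$ is its average over $F$.

Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $p$ and $\beta_*$. They may change from line to line.

### 2.1 MI algorithm

The mutual information between the outputs on $D$ and on $F\setminus D$ is

$$I(D)=\tfrac12\log\frac{\det K_D\,\det K_{F\setminus D}}{\det K}=\tfrac12\log\big(\det K_D\,\det (K^{-1})_D\big), \tag{2}$$

where the second form is Jacobi's identity. An *optimal design* maximizes $I$ over designs of size $M$, and $\mathrm{OPT}$ denotes the maximum. The *MI algorithm* [14] repeatedly adds a point $x\in F\setminus D$ that maximizes the score

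$$S_D(x)=e^{2I(D\cup\{x\})-2I(D)}=\frac{s_D^2(x)}{s^2_{F\setminus(D\cup\{x\})}(x)}. \tag{3}$$

### 2.2 MICE algorithm

Let $V_D(x)$ be the variance of $Y(x)$ given observations on $F\setminus(D\cup\{x\})$ that carry independent Gaussian errors of variance $\tau_s^2$. MICE adds a point that maximizes $s_D^2(x)/V_D(x)$. The default in [3] is $\tau_s^2=1$. We keep the grid $F$ fixed and put no nugget in the numerator.

## 3 Mutual information designs on a fine grid

### 3.1 Collapse to the center

**Theorem 1** *There is a constant $C_0=C_0(p,\beta_*)$ such that, for every $N$, every $D\subsetneq F$ and every $x\in F\setminus D$,*

$$S_D(x)\le\exp\Big(C_0(|D|+1)^{1/p}-\tfrac12N|x|^2\Big)\max_{y\in F\setminus D}S_D(y). \tag{4}$$

*Consequently, every point of an optimal design of size $M$, and every point that the MI algorithm adds to a design of fewer than $M$ points, satisfies*

$$|x|^2\le 2C_0M^{1/p}/N. \tag{5}$$

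The design $D$ in (4) is arbitrary. A space-filling initial design therefore does not help, and neither does re-estimating the correlation lengths within the range in (1). Inequality (4) also holds for the unknown constant mean used in [3]; see the remark after its proof.

Even when the budget is a small fixed fraction of the grid, every selected point has $|x|\le1/2$. Two simulators that agree on this ball and on the initial design then produce identical data, however much they differ elsewhere.

The intuition is simplest for $p=1$ and $D=\emptyset$. The process is so smooth that one grid value is best predicted from the others, roughly, by setting the $N$-th difference to zero. The $i$-th value enters that difference with weight $\binom Ni$. The score is thus about proportional to $\binom Ni^2$, a bell of width $N^{-1/2}$.

### 3.2 The limit shape

**Theorem 2** *Let $N\to\infty$ and $M\to\infty$, and let $D$ be designs of size $M$ with*

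$$I(D)\ge \mathrm{OPT}-o(M^{1+1/p}). \tag{6}$$

*(i) Suppose $M/N^p\to0$, and put $r_M=2(p!\,M)^{1/(2p)}N^{-1/2}$. The empirical distribution of $D/r_M$ converges weakly to the law on the unit ball with density proportional to $(1-|x|^2)^{p/2}$.*

*(ii) Suppose $M/N^p\to\alpha\in(0,1)$. Define $t$ by $\Pr(U_1+\dots+U_p\ge t)=\alpha$, with $U_j$ independent and uniform on $[-1,1]$. The empirical distribution of $D$ converges weakly to the law on $[-1,1]^p$ with density $\rho/(2^p\alpha)$, where*

$$\rho(x)=\Pr\Big(\sum_{j=1}^p\sqrt{1-x_j^2}\,\cos\Theta_j\ge t\Big) \tag{7}$$

*and the $\Theta_j$ are independent uniform angles.*

*For $p=1$, the MI algorithm started from the empty design, with a fixed correlation length, satisfies (6).*

Part (i) shows that the radius in (5) has the right order. For $p=1$ it is Wigner's semicircle law.

In part (ii), $\rho(x)$ is the local fraction of grid points selected. If $\alpha<1/2$, it vanishes outside the convex set $\{\sum_j\sqrt{1-x_j^2}\ge t\}$. This set misses the corners, and it misses the whole boundary if $\alpha<1/(2^pp!)$. The limit is uniform only for $\alpha=1/2$. For example, when $p=1$ and $\alpha<1/2$,

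$$\rho(x)=\frac1\pi\arccos\frac{1-2\alpha}{\sqrt{1-x^2}}\qquad\text{for }|x|\le2\sqrt{\alpha(1-\alpha)}.$$

Neither limit involves the $\ell_j$, so at this scale the criterion ignores anisotropy.

### 3.3 Effect on prediction

Put $z(x)=\sum_j\beta_jx_j^2$, and let $J_x$ be a Poisson variable with mean $z(x)$.

**Theorem 3** *Fix $M\ge2$ and the correlation lengths, and define $k$ by $\binom{k-1+p}{p}<M\le\binom{k+p}{p}$. Let $D$ be an optimal design of size $M$, or the design of size $M$ that the MI algorithm builds from the empty design. As $N\to\infty$, uniformly on $[-1,1]^p$,*

$$\Pr(J_x>k)-O(N^{-1/2})\le s_D^2(x)\le\Pr(J_x\ge k)+O(N^{-1/2}). \tag{8}$$

*If $p=1$ and $D$ is optimal, then $\sqrt{N/2}\,D$ converges to the set of zeros of the Hermite polynomial $H_M$.*

The quantity $\Pr(J_x>k)$ is the variance left after observing all derivatives of $Y$ at the origin up to order $k$. The emulator is therefore informative only up to a distance of about $\sqrt k$ correlation lengths from the center.

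## 4 The effect of the nugget

### 4.1 Vanishing nuggets

**Theorem 4** *Replace the matrix $K$ in (2) and (3) by $K+\tau^2\mathbf I$, where $\tau^2=N^{-\gamma N}$ and $\gamma>0$ is fixed.*

*(i) If $\gamma>p$, Theorems 1 and 2 remain true, with $C_0$ depending also on $\gamma$.*

*(ii) If $\gamma<p$, then for every $\eta>0$ there are $\varepsilon,c>0$ with the following property. For all large $N$, all $D$ with $|D|\le\varepsilon N^p$, and all $x\in F\setminus D$ with $\sum_j\sqrt{1-x_j^2}\le\gamma-\eta$,*

$$S_D(x)\le e^{-cN}\max_{y}S_D(y).$$

Thus for small budgets the corners are still excluded, for every fixed $\gamma\in(0,p)$. These nuggets lie below machine precision unless the grid is coarse. Theorems 1–4 describe the criterion in exact arithmetic.

### 4.2 Fixed nuggets

**Theorem 5** *Fix $\tau_s>0$. There are constants $c_s,C_s>0$, depending only on $p$ and $\tau_s$, such that the following holds for $N\ge N_0(p,\beta_*,\tau_s)$. The point $x^*$ that MICE adds to any $D\subsetneq F$ satisfies*

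$$s_D^2(x^*)\ge c_s\,\mathrm{IMSE}(D). \tag{9}$$

*After $M\ge2$ steps with fixed correlation lengths, $\mathrm{IMSE}\le C_s(\min_j\ell_j)^{-2}M^{-2/p}$.*

Since $\tau_s$ may be arbitrarily small, refining the grid and removing the nugget are limits that do not commute.

### 4.3 A comparison of MI and MICE

Let all correlation lengths equal $\ell\le1/16$. We ask how many runs bring the IMSE down to $1/2$ on a sufficiently fine grid. By Theorem 5, MICE needs $O(\ell^{-p})$ runs.

Now take a design from Theorem 3 with $M\le(32\ell^2)^{-p}/p!$, so that $k\le1/(32\ell^2)$. For $|x|\ge1/4$ we have $k\le z(x)/2$, and Chebyshev's inequality gives $\Pr(J_x\le k)\le4/z(x)\le1/4$. Such points make up at least three quarters of the cube, so $\liminf_N\mathrm{IMSE}\ge9/16$.

The MI designs of Theorem 3 therefore need at least of order $\ell^{-2p}$ runs, the square of what suffices for MICE.

## 5 Conclusion

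For the noise-free squared-exponential model on a regular grid, maximizing mutual information does not give a space-filling design. At a fixed budget, refining the grid drives every run to the center. The fault lies with the criterion, since exact optima collapse as well as greedy designs. The nugget in MICE, introduced for robustness to irregular candidate sets, removes a failure that occurs even on a perfectly regular grid.

For $p\ge2$ we have proved that greedy designs collapse, but not that they follow the law of Theorem 2. We make no claim for Matérn correlations or irregular candidate sets.

## Appendix. Proofs of theorems

### A.1 Reduction to orthogonal polynomials

For a positive definite matrix $X$ on $F$, put $X(x|D)=\det X_{D\cup\{x\}}/\det X_D$ if $x\notin D$, and $X(x|D)=0$ otherwise. Then

$$X(x|D)=\max\{u(x)^2:\ u|_D=0,\ u^TX^{-1}u\le1\}. \tag{10}$$

Both $X(x|D)$ and $\det X_D$ increase with $X$ in the semidefinite order. We write $X\asymp X'$ if $cX'\preceq X\preceq CX'$. For a multi-index $a$ we put $|a|=\sum_ja_j$.

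We have $K(x,y)=\sum_av_a(x)v_a(y)$, where

$$v_a(x)=e^{-z(x)/2}\prod_j(\beta_j^{a_j}/a_j!)^{1/2}x_j^{a_j},\qquad a\in\mathbb N_0^p.$$

The $v_a$ form an orthonormal basis of the reproducing kernel Hilbert space $\mathcal H$ of $K$. A polynomial $q$ of degree at most $d$ that is bounded by 1 on the cube has coefficients at most $C^d$. Hence, for $d\ge1$ and $x$ in the cube,

$$\|e^{-z/2}q\|_{\mathcal H}^2\le(Cd)^d,\qquad \sum_{|a|>d}v_a(x)^2=\Pr(J_x>d)\le(C/d)^d. \tag{11}$$

Let $w$ be a positive, symmetric probability vector on $G$. Its monic orthogonal polynomials satisfy $xP_m=P_{m+1}+b_mP_{m-1}$, with $0<b_m\le1$ for $1\le m\le N$ and $P_{N+1}=0$ on $G$. The vectors $\psi_m=\sqrt w\,P_m/\sqrt{b_1\cdots b_m}$ form an orthonormal basis of $\mathbb R^G$. For $a\in\{0,\dots,N\}^p$ and $x\in F$, put

$$w(x)=\prod_jw(x_j),\qquad\psi_a(x)=\prod_j\psi_{a_j}(x_j),\qquad\lambda_a=\prod_j\frac{\beta_j^{a_j}\,b_1\cdots b_{a_j}}{a_j!}.$$

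Let $\Delta$ be the diagonal matrix with entries $\sqrt{w(x)}\,e^{z(x)/2}$.

**Lemma 1** *$\Delta K\Delta\asymp\sum_a\lambda_a\psi_a\psi_a^T$, with constants independent of $N$ and $w$.*

*Proof.* Both sides are tensor products, so take $p=1$. Induction on the recurrence gives, on $G$,

$$P_m=\sum_lc_{m,l}\,x^{m-2l}\quad(m\le N),\qquad x^m=\sum_ld_{m,l}\,P_{m-2l}\quad(m\ge0),$$

with $|c_{m,l}|,|d_{m,l}|\le\binom ml$ and $0\le m-2l\le N$.

Put $e_m=(\beta^m/m!)^{1/2}x^m$ and $f_m=(\beta^m/m!)^{1/2}P_m$. When either family is expanded in the other, the coefficient with shift $2l$ has modulus at most

$$\beta^l\binom ml\sqrt{\frac{(m-2l)!}{m!}}=\frac{\beta^l}{l!}\prod_{i=1}^l\Big(\frac{m-l+i}{m-2l+i}\Big)^{1/2}\le\frac{\beta^l}{l!}\binom{2l}l^{1/2}\le\frac{(2\beta)^l}{l!}.$$

Both transition matrices therefore have norm at most $e^{2\beta}$. Hence $\sum_me_me_m^T$ and $\sum_mf_mf_m^T$ bound each other up to a factor $e^{4\beta}$. The first has entries $e^{\beta xy}$, and $\sqrt w f_m=\sqrt{\lambda_m}\,\psi_m$. ∎

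**The binomial weight.** Until Section A.5 we take $w=2^{-N}\binom Ni$ at $x=(2i-N)/N$. This gives the Krawtchouk polynomials [17, §2.82]. Here $b_m=m(N+1-m)/N^2$ and $\psi_m=\sqrt w\binom Nm^{-1/2}\kappa_m$, where

$$\sum_m\kappa_m(x)\xi^m=(1+\xi)^i(1-\xi)^{N-i}.$$

In particular $\psi_{N-m}=(-1)^{N-i}\psi_m$. This symmetry lets us treat $K$ and $K^{-1}$ in the same basis. Define

$$A=\sum_a\lambda_a\psi_a\psi_a^T,\qquad \lambda_a=\prod_j\Big(\frac{\beta_j}{N^2}\Big)^{a_j}\frac{N!}{(N-a_j)!},$$

$$B=\sum_a\mu_a\psi_a\psi_a^T,\qquad\mu_a=\prod_j\Big(\frac{\beta_j}{N^2}\Big)^{a_j}a_j!.$$

With $\bar\lambda=\lambda_{(N,\dots,N)}$ we have $\mu_a=\bar\lambda/\lambda_{(N,\dots,N)-a}$. So $\bar\lambda A^{-1}$ equals $B$ up to conjugation by a diagonal matrix of signs. Since (2) is unchanged by diagonal scaling, Lemma 1 gives

$$e^{2I(D)}=e^{O(|D|)}\,\bar\lambda^{-|D|}\det A_D\det B_D,\qquad S_D(x)\asymp\bar\lambda^{-1}A(x|D)B(x|D). \tag{12}$$

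Let $(X,\theta)$ stand for either $(A,\lambda)$ or $(B,\mu)$. We need three estimates.

First, raising one $a_j$ by one multiplies $\theta_a$ by at most $\beta_*/N$. Two eigenvalues of the same degree $m$ differ by a factor at most $C^m$, because $(N/e)^m\le\prod_jN!/(N-a_j)!\le N^m$ and $m!/p^m\le\prod_ja_j!\le m!$. Hence

$$\theta_a/\theta_{a'}\le C^{|a'|}(\beta_*/N)^{|a|-|a'|}\qquad\text{if }|a|\ge|a'|. \tag{13}$$

Second, Stirling's formula gives

$$cN^{-p/2}e^{-N|x|^2}\le w(x)\le CN^{-p/2}e^{-N|x|^2/2}. \tag{14}$$

Third, the generating function has squared modulus at most $\exp(N|\xi|^2+2N|x||\xi|)$. Cauchy's estimate at $|\xi|^2=m/N$, together with $\binom Nm\ge(N/m)^m$, gives $\psi_m^2\le w\,e^{m+2\sqrt{mN}|x|}\le w\,e^{5m+Nx^2/4}$. Thus

$$\psi_a(x)^2\le CN^{-p/2}e^{5|a|-N|x|^2/4}. \tag{15}$$

For an integer $k\ge1$ we always write $R=\sqrt{k/N}$. Since $\sum_{x\in F}e^{-N|x|^2/16}\le CN^{p/2}$, (15) yields a constant $C_1$ with

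$$\sum_{|x|>C_1R}(1+N|x|^2)\sum_{|a|\le k}\psi_a(x)^2\le e^{-2k}. \tag{16}$$

The ball $|x|\le C_1R$ contains at most $C(kN)^{p/2}$ grid points.

### A.2 Collapse

**Lemma 2** *Let $N$ be large, $1\le k\le N$ and $|D|<\binom{k+p}p$. Let $\zeta_X$ be the maximum of $\|u\|^2=\sum_xu(x)^2$ over the vectors admitted in (10). Then $\zeta_X$ is at least the $(|D|+1)$-th largest eigenvalue of $X$. Every admitted $u$ can be written as $\sqrt w\,q+r$, where $q$ is a polynomial of degree at most $2k$, and*

$$u(x)^2\le\zeta_XN^{-p/2}e^{Ck}e^{-N|x|^2/4},\qquad r(x)^2\le\zeta_XN^{-p/2}(C/N)^ke^{-N|x|^2/4}. \tag{17}$$

*Proof.* The span of the top $|D|+1$ eigenvectors contains a nonzero vector that vanishes on $D$. This proves the first claim.

More than $|D|$ indices have degree at most $k$, and $\theta$ decreases in each index. So $\zeta_X\ge\theta_{a'}$ for some $a'$ of degree $k$. Write $u=\sum_au_a\psi_a$. Then $u_a^2\le\min(\zeta_X,\theta_a)$, and (13) gives

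$$u_a^2\le\zeta_XC^k(\beta_*/N)^{|a|-k}\qquad\text{for }|a|\ge k.$$

Let $r$ collect the terms with $|a|>2k$. At most $2^{pm}$ indices have degree $m$. Summing the bounds from (15) as a geometric series gives (17). ∎

The next lemma is a discrete Remez inequality.

**Lemma 3** *For $\delta\in(0,1)$ there is a constant $C_\delta$ with the following property. Let $d\ge1$ and $C_\delta d/N\le h\le1$, and let $q$ be a polynomial of degree at most $d$. Then $|q(y)|\ge C_\delta^{-d}\sup_{[-h,h]^p}|q|$ at all but a fraction $\delta$ of the points $y\in F\cap[-h,h]^p$.*

*Proof.* Any subset holding a fraction $\delta/p$ of $G\cap[-h,h]$ contains $d+1$ points with spacing at least $\delta h/(2pd)$. Consider a univariate polynomial of degree at most $d$ with values in a normed space. By Lagrange interpolation, its supremum on $[-h,h]$ is at most $(8ep/\delta)^d$ times its maximum at these points.

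Its norm is therefore at least $(8ep/\delta)^{-d}$ times its supremum, except at a fraction $\delta/p$ of the grid points. Apply this to one variable after another, using the supremum norm in the remaining variables. ∎

**Proof of Theorem 1.** Let $k\ge1$ be minimal with $|D|<\binom{k+p}p$, so that $k\le C(|D|+1)^{1/p}$. For any fixed $c_0>0$, (4) is trivial when $k>c_0N$, after enlarging $C_0$. We may thus assume $k\le c_0N$ with $c_0$ small. In particular $N$ is large.

For each $X\in\{A,B\}$, take $u=\sqrt w\,q+r$ attaining $\zeta_X$. By (17), $\|\sqrt w\,q\|^2\ge\zeta_X/4$. Chebyshev's growth bound, applied on lines through the origin, gives

$$|q(x)|\le\big(2\max(1,|x|/R)\big)^{2k}\sup_{[-R,R]^p}|q|.$$

With (14), this implies $\sup_{[-R,R]^p}q^2\ge e^{-Ck}\zeta_X$.

Apply Lemma 3 with $\delta=1/3$, $d=2k$ and $h=R$. It gives one point $y\in F\cap[-R,R]^p$ at which $q(y)^2\ge e^{-Ck}\zeta_X$ for both choices of $X$. There $w(y)\ge cN^{-p/2}e^{-pk}$, and $r(y)$ is negligible by (17). Hence $y\notin D$ and

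$$A(y|D)B(y|D)\ge\zeta_A\zeta_BN^{-p}e^{-Ck}. \tag{18}$$

On the other hand, (17) gives

$$A(x|D)B(x|D)\le\zeta_A\zeta_BN^{-p}e^{Ck-N|x|^2/2}.$$

Now (12) proves (4). A maximizer of the score therefore satisfies (5). Finally, each point of an optimal design maximizes the score given the other $M-1$ points. ∎

*Remark (unknown constant mean).* Let $1\le|D|\le|F|-2$. A flat prior on the mean replaces $A$ by $A+sgg^T$ with $s\to\infty$, where $g=\Delta\mathbf 1$. For $B$, this adds one linear constraint in (10), which only replaces $|D|$ by $|D|+1$ in the dimension count.

For $A$, it allows a multiple of $g$ to be added to $u$. That multiple is bounded by $C$, because $u$ vanishes at some point and $A_{xx}\le Cg(x)^2$. The coefficients of $e^{\beta x^2/2}$ in the family $(e_m)$ are at most 1. The coefficient bound in Lemma 1 therefore gives $(g^T\psi_a)^2\le C\lambda_a$. So $u_a^2\le C\lambda_a$, and the proofs of Lemma 2 and (4) go through.

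### A.3 Limit shape

For $M\ge2$, let $k$ be minimal such that at least $M$ indices in $\{0,\dots,N\}^p$ have degree at most $k$. Then $(k/p)^p\le M\le(k+1)^p$. Fix a set $\Lambda_0$ of $M$ indices with $\{|a|<k\}\subseteq\Lambda_0\subseteq\{|a|\le k\}$.

For a set $\Lambda$ of $M$ indices, put

$$\theta_\Lambda=\prod_{a\in\Lambda}\theta_a,\qquad \psi_\Lambda(D)=\det(\psi_a(x))_{a\in\Lambda,\,x\in D}.$$

By the Cauchy–Binet formula, $\psi_\Lambda(D)^2$ is a probability distribution on designs of size $M$, and

$$Q_X(D):=\frac{\det X_D}{\theta_{\Lambda_0}}=\sum_\Lambda\frac{\theta_\Lambda}{\theta_{\Lambda_0}}\psi_\Lambda(D)^2\ge\psi_{\Lambda_0}(D)^2. \tag{19}$$

Under $\psi_{\Lambda_0}^2$, the point $x$ is included with probability $\pi(x)=\sum_{a\in\Lambda_0}\psi_a(x)^2$. For a function $\varphi$ on $F$ we write $\varphi(D)=\sum_{x\in D}\varphi(x)$.

**Lemma 4** *Let $N$ be large. Suppose $|\varphi|\le k$ and $\varphi$ has Lipschitz constant $L\le k/R$. Then every design of size $M$ satisfies*

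$$Q_X(D)e^{\varphi(D)}\le N^{-pM/2}\exp\Big(\sum_x\pi(x)\varphi(x)+CL^2R^2k^{p-1}+C\Gamma\Big),$$

*where $\Gamma=M(\log 2k+k/\log N)$.*

*Proof. Step 1: from one design to the sum over designs.* Let $|D'|=M-1$ and $\Sigma=\sum_yX(y|D')e^{\varphi(y)}$. We claim that

$$X(x|D')e^{\varphi(x)}\le Ck^{3p}N^{-p/2}\,\Sigma\qquad\text{for all }x\in F. \tag{20}$$

This is trivial for $k>\sqrt N$, so let $k\le\sqrt N$. Note that $\Sigma\ge e^{-k}\zeta_X$. By (17), the claim holds for $|x|>C_2R$, where $C_2$ is a large constant.

Otherwise take $u=\sqrt w\,q+r$ attaining (10) at $x$. Consider a block of $n^p$ grid points with corner $x$, where $n=\lceil\sqrt{N/k}\rceil$. On this block $\varphi$ varies by $O(1)$. So does $\log w$, since it changes by $O(R)$ between neighbors.

On $n$ equally spaced points, a polynomial of degree at most $2k$ satisfies $\max q^2\le Ck^2n^{-1}\sum q^2$. This is trivial if $n\le Ck^2$, and follows from Markov's inequality for polynomials otherwise. Applying it in each variable gives

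$$u(x)^2e^{\varphi(x)}\le C(k^2/n)^p\,\Sigma+Ck^{2p}e^k\max r^2.$$

With (17), this proves (20).

As a function of any one point of $D$, the quantity $Q_X(D)e^{\varphi(D)}$ is proportional to the left side of (20). Applying (20) to each point in turn yields

$$Q_X(D)e^{\varphi(D)}\le N^{-pM/2}e^{CM\log2k}\sum_{|E|=M}Q_X(E)e^{\varphi(E)},$$

where a factor $M!$ has been absorbed.

*Step 2: from all index sets to $\Lambda_0$.* Put $Z_\Lambda(\varphi)=\sum_E\psi_\Lambda(E)^2e^{\varphi(E)}$. This is a principal minor of the Gram matrix of the vectors $e^{\varphi/2}\psi_a$, whose spectrum lies in $[e^{-k},e^k]$. Adding or removing one index therefore changes the minor by a factor at most $e^k$.

Pair the indices of $\Lambda\setminus\Lambda_0$ with those of $\Lambda_0\setminus\Lambda$. By (13),

$$\frac{\theta_\Lambda Z_\Lambda(\varphi)}{\theta_{\Lambda_0}Z_{\Lambda_0}(\varphi)}\le\prod_{a\in\Lambda\triangle\Lambda_0}\epsilon_a,\qquad\epsilon_a=e^{Ck}(\beta_*/N)^{\left||a|-k\right|}.$$

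The sum of these ratios over $\Lambda$ is at most $\prod_a(1+\epsilon_a)$.

Only $O(1+k/\log N)$ degrees have $\epsilon_a\ge1$. Each holds $O(k^{p-1})$ indices, and each such index contributes $O(k)$ to the logarithm of the product. The other degrees contribute $O(k^{p-1})$ in total, by geometric decay. Hence

$$\sum_EQ_X(E)e^{\varphi(E)}\le e^{C\Gamma}Z_{\Lambda_0}(\varphi).$$

*Step 3: expansion of $Z_{\Lambda_0}$.* Let $\Phi(s)=\log Z_{\Lambda_0}(s\varphi)$ for $0\le s\le1$. Then $\Phi(0)=0$ and $\Phi'(0)=\sum_x\pi(x)\varphi(x)$.

Let $\Pi_s$ be the orthogonal projection onto the span of $\{e^{s\varphi/2}\psi_a:a\in\Lambda_0\}$, and let $T_j$ be multiplication by $x_j$. Differentiating the determinant twice gives

$$\Phi''(s)=\tfrac12\sum_{x,y}(\varphi(x)-\varphi(y))^2\,\Pi_s(x,y)^2\le L^2\sum_j\|(\mathbf I-\Pi_s)T_j\Pi_s\|_{\mathrm{Frob}}^2.$$

By the recurrence, $(\mathbf I-\Pi_s)T_j$ annihilates $e^{s\varphi/2}\psi_a$ whenever $|a|\le k-2$. Each matrix on the right thus has rank at most $2(k+1)^{p-1}$.

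Its operator norm is at most $CR$. Indeed, for a unit vector $u$ in the span of $\{\psi_a:a\in\Lambda_0\}$, (16) gives

$$\sum_x|x|^2u^2e^{s\varphi}\le C_1^2R^2\sum_xu^2e^{s\varphi}+e^{-k}/N\le(C_1^2+1)R^2\sum_xu^2e^{s\varphi}.$$

So $\Phi''\le CL^2R^2k^{p-1}$, and Taylor's formula completes the proof. ∎

**Proof of Theorem 2.** Here $k\to\infty$, so $\Gamma=o(kM)$. Also $kM$ is of order $M^{1+1/p}$.

By (16), a sample from $\psi_{\Lambda_0}^2$ lies in the ball $|x|\le C_1R$ with probability at least $1/2$. Counting the designs in that ball shows that some design has $\psi_{\Lambda_0}^2\ge N^{-pM/2}e^{-C\Gamma}$. By (6), (12) and (19),

$$Q_A(D)Q_B(D)\ge N^{-pM}e^{-o(kM)}.$$

Lemma 4 with $\varphi=0$ bounds $Q_B(D)$ from above. Hence $Q_A(D)\ge N^{-pM/2}e^{-o(kM)}$.

Let $f$ be 1-Lipschitz with $|f|\le1$, and let $0<\varepsilon<1$. Apply Lemma 4 to $A$ with $\varphi(x)=\pm\varepsilon kf(x/R)$. This gives

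$$\frac1M\Big|\sum_{x\in D}f(x/R)-\sum_{x\in F}\pi(x)f(x/R)\Big|\le C\varepsilon+o(1).$$

As $\varepsilon$ is arbitrary, it remains to find the limit law of $x/R$ under $\pi/M$.

In one variable, the odd moments of $\psi_m^2$ vanish. By the recurrence, its $2n$-th moment is a sum over $\binom{2n}n$ closed walks. Each walk contributes a product of $n$ coefficients $b_i$ with $|i-m|\le n$, where $b_i=0$ outside $1\le i\le N$. For fixed $n$ these satisfy

$$b_i/R^2=\frac{m(N-m)}{Nk}+O(1/k).$$

Hence each mixed moment of $x/R$ under $\pi/M$ differs by $o(1)$ from that of the bounded vector

$$\Big(\frac2R\sqrt{\sigma_j(1-\sigma_j)}\,\cos\Theta_j\Big)_{j\le p},\qquad\sigma=a/N,\quad a\text{ uniform on }\Lambda_0. \tag{21}$$

By the method of moments, it suffices to identify the limit of (21).

In case (i), $k\sim(p!M)^{1/p}$, so $2R\sim r_M$. The vector $a/k$ becomes uniform on the unit simplex. Half of (21) therefore converges in law to the real part of a uniform point in the unit ball of $\mathbb C^p$. Its density is proportional to $(1-|x|^2)^{p/2}$.

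In case (ii), $k/N\to(p-t)/2$. The vector $(1-2\sigma_j)_j$ converges in law to $(U_j)_j$ conditioned on $\sum_jU_j\ge t$. The limit point has coordinates $x_j=\sqrt{1-U_j^2}\cos\Theta_j$.

Before conditioning, $x_j$ and $U_j$ are two coordinates of a uniform point on the sphere $S^2$. Exchanging their roles, $x_j$ is uniform on $[-1,1]$, and given $x_j$ the variable $U_j$ is distributed as $\sqrt{1-x_j^2}\cos\Theta_j$. Bayes' rule gives (7).

Finally, consider the MI algorithm for $p=1$, where $k=M-1$. When $|D|=m\le k$, let $u$ be the unit vector proportional to $\sqrt w\prod_{y\in D}(x-y)$. It lies in the span of $\psi_0,\dots,\psi_m$, so $X(x|D)\ge\theta_mu(x)^2$ for both choices of $X$. By (16), $\max u^2\ge c(kN)^{-1/2}$.

Multiplying over the steps and using (12), the final design has $Q_AQ_B\ge(c/(kN))^M$. By Lemma 4, every design has $Q_AQ_B\le N^{-M}e^{C\Gamma}$. So the greedy design is within $O(\Gamma)=o(M^2)$ of $\mathrm{OPT}$. ∎

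### A.4 Fixed budgets

**Proof of Theorem 3.** Constants may now depend on $M$.

Multiply (18) over the steps of the MI algorithm, and use the lower bound on $\zeta_X$ from Lemma 2. This gives $Q_AQ_B\ge cN^{-pM}$ for the greedy design. By (12), the same holds for an optimal design. Lemma 4 gives $Q_B\le CN^{-pM/2}$, and so $Q_A\ge cN^{-pM/2}$. By Lemma 1 and (14),

$$\det K_D\ge cN^{-d_0},\qquad d_0=\sum_{a\in\Lambda_0}|a|.$$

Let $\Pi$ be the orthogonal projection in $\ell^2(\mathbb N_0^p)$ onto the span of the vectors $v(y)=(v_a(y))_a$, $y\in D$. Then $s_D^2(x)=\|(\mathbf I-\Pi)v(x)\|^2$. Put $v_\Lambda=\det(v_a(y))_{a\in\Lambda,\,y\in D}$. The Cauchy–Binet formula gives

$$\det K_D=\sum_\Lambda v_\Lambda^2,\qquad\Pi_{aa}=\frac{1}{\det K_D}\sum_{\Lambda\ni a}v_\Lambda^2.$$

By (5), $|v_a(y)|\le(C/N)^{|a|/2}$ on $D$. The sets $\Lambda$ whose degrees sum to more than $d_0$ therefore contribute $O(N^{-d_0-1})$ in total. Every other $\Lambda$ contains all indices of degree less than $k$, and none of degree greater than $k$. Thus

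$$\sum_{|a|>k}\Pi_{aa}+\sum_{|a|<k}(1-\Pi_{aa})=O(1/N).$$

Since $\sum_{|a|=m}v_a(x)^2=\Pr(J_x=m)$, it follows that

$$\|\Pi v(x)\|\le\Pr(J_x\le k)^{1/2}+O(N^{-1/2}),\qquad \|(\mathbf I-\Pi)v(x)\|\le\Pr(J_x\ge k)^{1/2}+O(N^{-1/2}).$$

This proves (8).

Now let $p=1$. By Lemma 1,

$$\Delta K\Delta=\sum_{m,m'}\sqrt{\lambda_m\lambda_{m'}}\,W_{mm'}\psi_m\psi_{m'}^T\qquad\text{with }W\asymp\mathbf I.$$

Up to signs and the factor $\bar\lambda$, its inverse has the same form with $\mu$ in place of $\lambda$. Expand both determinants in (2) by Cauchy–Binet, over pairs $(\Lambda,\Lambda')$. The minors of $W$ are bounded above, and its principal minors are bounded below. By (13) and (15),

$$\sum_{\Lambda\ne\Lambda_0}(\theta_\Lambda/\theta_{\Lambda_0})^{1/2}|\psi_\Lambda(D)|=O(N^{-M/4-1/2}).$$

Hence, uniformly in $D$, $e^{I(D)}$ is a constant times $N^{M/2}\psi_{\Lambda_0}(D)^2+O(N^{-1/2})$.

Put $y_i=\sqrt{N/2}\,x_i$ for the points of $D$. For an optimal design these are bounded, by (5). By the local limit theorem, $N^{M/2}\psi_{\Lambda_0}(D)^2$ converges, uniformly on bounded sets, to a positive multiple of

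$$\prod_{i<j}(y_i-y_j)^2\;e^{-\sum_iy_i^2}.$$

By Stieltjes' theorem [17, §6.7], the zeros of $H_M$ are the unique maximizer of this function, up to order. ∎

### A.5 Nuggets

We use the standard formula for the variance of $Y(x)$ given observations on $E$ with error variance $\tau^2$:

$$\max\Big\{u(x)^2:\ \|u\|_{\mathcal H}^2+\tau^{-2}\sum_{y\in E}u(y)^2\le1\Big\}. \tag{22}$$

**Proof of Theorem 4.** Constants may depend on $\gamma$ and $\eta$, but not on $\varepsilon$. Apply Lemma 1 with the uniform weight, for which

$$b_m=\frac{m^2((N+1)^2-m^2)}{(4m^2-1)N^2}.$$

Call the resulting orthonormal vectors $\chi_a$. For $m\le N$ we have $(4e)^{-m}\le b_1\cdots b_m\le1$ and $\log m!=m\log N+O(N)$. So, after a diagonal scaling bounded above and below,

$$K+\tau^2\mathbf I\asymp\sum_a(\nu_a+\tau^2)\chi_a\chi_a^T,\qquad\nu_a=N^{-|a|}e^{O(N)}. \tag{23}$$

The same holds with $\tau=0$.

If $\gamma>p$, then $K\preceq K+\tau^2\mathbf I\preceq2K$ for large $N$. Hence (12) remains true, and this is all that the proofs of Theorems 1 and 2 use about $K$. This proves (i).

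For (ii), write $S_D=n_D/d_D$, where $n_D$ and $d_D$ are the two conditional variances in (3) under $K+\tau^2\mathbf I$.

*The denominator is large at $x$.* By (23),

$$1/d_D(x)\le\big((K+\tau^2\mathbf I)^{-1}\big)_{xx}\le C\sum_a\frac{\chi_a(x)^2}{\nu_a+\tau^2}.$$

For large $N$, the terms with $|a|\le(\gamma-\eta/2)N$ contribute at most $\tau^{-2}e^{-N}$. Every other index has a coordinate $j$ with $a_j/N>\sqrt{1-x_j^2}+2\delta$, where $\delta=\eta/(4p)$.

Put $\omega=(1-\delta^2/2)^{1/2}$. For $m/N\ge\sqrt{1-x_j^2}+\delta$ and large $N$, we have $2\sqrt{b_m}\le\omega|x_j|$. The orthonormal recurrence reads

$$x_j\chi_m=\sqrt{b_{m+1}}\,\chi_{m+1}+\sqrt{b_m}\,\chi_{m-1},\qquad \chi_{N+1}=0.$$

Downward induction gives $|\chi_m(x_j)|\le\omega|\chi_{m-1}(x_j)|$ in this range of $m$. (This is the saturated region of [16].) Thus $|\chi_a(x)|\le\omega^{\delta N-1}$, and $d_D(x)\ge\tau^2e^{2cN}$ for some $c>0$.

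*The denominator is small at many points.* Since $\gamma<p$, (23) shows that at least $8\delta'|F|$ eigenvalues of $K$ are at most $\tau^2$, for some $\delta'>0$. If $\varepsilon\le4\delta'$, interlacing gives

$$\sum_{y\notin D}\tau^2/d_D(y)=\tau^2\operatorname{tr}(K_{F\setminus D}+\tau^2\mathbf I)^{-1}\ge2\delta'|F|.$$

Each term is at most 1. So at least $\delta'|F|$ points $y\notin D$ have $d_D(y)\le\tau^2/\delta'$.

*The numerator cannot compensate.* Let $k=\lceil(p!\,\varepsilon)^{1/p}N\rceil$, so that $|D|<\binom{k+p}p$. Let $\zeta$ be the maximum of (22) over the cube, with $E=D$. Some nonzero polynomial of degree at most $k$ vanishes on $D$, so (11) gives $\zeta\ge(Ck)^{-k}$. For small $\varepsilon$ this exceeds $\tau^2$, and then $n_D(x)\le2\zeta$.

Take $u$ attaining $\zeta$. By (11), $u=e^{-z/2}q+r$, where $\deg q\le2k$ and $r^2\le(C/k)^{2k}\le\zeta(C'/k)^k$. For small $\varepsilon$, Lemma 3 applies with $h=1$. It gives $n_D(y)\ge u(y)^2\ge e^{-Ck}\zeta$ outside a fraction $\delta'/2$ of $F$.

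Some $y\notin D$ satisfies both this bound and $d_D(y)\le\tau^2/\delta'$. Therefore $S_D(x)/S_D(y)\le Ce^{Ck-2cN}$, which is at most $e^{-cN}$ for small $\varepsilon$ and large $N$. ∎

**Proof of Theorem 5.** Let $d$ be an odd integer with $d\sim\log N/(2\log\log N)$. Write $C_p$ for constants that depend only on $p$.

We first bound $V_D(x)$ from below. Define a polynomial $h$ of degree $d-1$ by $h(2\sin\vartheta)=\sin(d\vartheta)/(d\sin\vartheta)$. Then $h(0)=1$, and $|h(s)|\le\min(1,2/(d|s|))$ on $[-2,2]$. Put

$$u(y)=K(x,y)\prod_jh(y_j-x_j).$$

We have $u(x)=1$ and $\sum_{y\in F}u(y)^2\le C_p(N/d)^p$. By (11) and translation invariance, $\|u\|_{\mathcal H}^2\le(Cd)^{pd}=N^{p/2+o(1)}$. So (22) gives, for large $N$,

$$V_D(x)\ge C_p^{-1}\tau_s^2(d/N)^p.$$

Next we bound the sum of $V_D$. By (11), $K_{F\setminus D}$ is the sum of two positive semidefinite matrices. One has rank at most $(4pd+1)^p$, and the other has trace at most $|F|(C/d)^{4pd}=o(1)$. The leave-one-out identity and Weyl's inequalities give

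$$\sum_{y\notin D}\frac{V_D(y)}{\tau_s^2+V_D(y)}=\operatorname{tr}\Big(K_{F\setminus D}(K_{F\setminus D}+\tau_s^2\mathbf I)^{-1}\Big)\le C_pd^p.$$

Since $V_D\le1$, we get $\sum_{y\notin D}V_D(y)\le(1+\tau_s^2)C_pd^p$. The maximizer $x^*$ satisfies

$$\frac{s_D^2(x^*)}{V_D(x^*)}\ge\frac{\sum_{y\notin D}s_D^2(y)}{\sum_{y\notin D}V_D(y)},$$

and (9) follows from the two bounds.

Among $M\ge2$ selected points, two lie within distance $C_pM^{-1/p}$ of each other. Call them $y$ and $x$, with $y$ selected first. When $x$ was selected, its variance was at most $1-K(x,y)^2\le|x-y|^2/\min_j\ell_j^2$. The IMSE never increases, so (9) gives the last claim. ∎

## References

[1] R. Bardenet and A. Hardy. Monte Carlo with determinantal point processes. *Ann. Appl. Probab.*, 30, 2020.

[2] S. Barthelmé and K. Usevich. Spectral properties of kernel matrices in the flat limit. *SIAM J. Matrix Anal. Appl.*, 42, 2021.

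[3] J. Beck and S. Guillas. Sequential design with mutual information for computer experiments (MICE): Emulation of a tsunami model. arXiv:1410.0215, 2014.

[4] R. Berman, S. Boucksom, and D. Witt Nyström. Fekete points and convergence towards equilibrium measures on complex manifolds. *Acta Math.*, 207, 2011.

[5] A. Borodin. Duality of orthogonal polynomials on a finite set. *J. Stat. Phys.*, 109, 2002.

[6] J. Breuer and M. Duits. The Nevai condition and a local law of large numbers for orthogonal polynomial ensembles. *Adv. Math.*, 265, 2014.

[7] W.F. Caselton and J.V. Zidek. Optimal monitoring network designs. *Statist. Probab. Lett.*, 2, 1984.

[8] D.S. Dean, P. Le Doussal, S.N. Majumdar, and G. Schehr. Noninteracting fermions at finite temperature in a $d$-dimensional trap: Universal correlations. *Phys. Rev. A*, 94, 2016.

[9] P.D. Dragnev and E.B. Saff. A problem in potential theory and zero asymptotics of Krawtchouk polynomials. *J. Approx. Theory*, 102, 2000.

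[10] B. Fornberg, E. Larsson, and N. Flyer. Stable computations with Gaussian radial basis functions. *SIAM J. Sci. Comput.*, 33, 2011.

[11] X. Huan, J. Jagalur, and Y. Marzouk. Optimal experimental design: Formulations and computations. *Acta Numerica*, 33, 2024.

[12] K. Johansson. Non-intersecting paths, random tilings and random matrices. *Probab. Theory Related Fields*, 123, 2002.

[13] T. Karvonen and C.J. Oates. Why not to use the Gaussian kernel. arXiv:2608.26974, 2026.

[14] A. Krause, A. Singh, and C. Guestrin. Near-optimal sensor placements in Gaussian processes: Theory, efficient algorithms and empirical studies. *J. Mach. Learn. Res.*, 9, 2008.

[15] R.B. Platte and T.A. Driscoll. Polynomials and potential theory for Gaussian radial basis function interpolation. *SIAM J. Numer. Anal.*, 43, 2005.

[16] E.A. Rakhmanov. Equilibrium measure and the distribution of zeros of the extremal polynomials of a discrete variable. *Sb. Math.*, 187, 1996.

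[17] G. Szegő. *Orthogonal Polynomials*. American Mathematical Society, 4th edition, 1975.

[18] D. Yarotsky. Examples of inconsistency in optimization by expected improvement. *J. Global Optim.*, 56, 2013.
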